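# Chaos and the Lyapunov spectrum of stochastic Goodwin feedback systems at large gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Goodwin loop with $n\ge2$ species, time-periodic repression $V/(K(t)+x_n^m)$ and independent multiplicative white noises. For weak feedback, small-gain theorems give a globally attracting random periodic solution. We treat the opposite regime, $m\to\infty$ with $V\ge m^{2n-1}$ and all other parameters fixed. Assume that the last species is noisy and that the almost sure decay rates $b_1\le\dots\le b_n$ of the isolated species are positive. We prove that the $k$-th Lyapunov exponent converges to
$$\frac{2(n+1-2k)}{2n-3}\,b_1-b_k .$$
In particular, the top exponent tends to $b_1/(2n-3)>0$, however weak the fixed noise is. For large $m$ in this regime, distinct trajectories do not synchronize, and there is no adapted random periodic solution whose period is a period of $K$.

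## 1 Introduction

Small-gain theorems are a basic tool for the stability of feedback systems. Marcondes de Freitas and Sontag [13] brought them into the theory of random dynamical systems, and Jiang and Lv [10] treated multiplicative white noise. Dong, Zhang and Zheng [6] allowed time-periodic feedback. They proved that, at small gain, all pull-back trajectories converge to one random periodic solution.

These results raise the question of what happens when the gain is large. For order-preserving systems, noise produces synchronization under broad conditions that do not involve the gain [7]. For an autonomous negative feedback loop without noise, the Poincaré–Bendixson theorem of Mallet-Paret and Smith [12] excludes chaos at every gain. One might therefore expect noisy negative feedback loops to be orderly too. We show that the standard example is chaotic at large gain, and we compute the limit of its whole Lyapunov spectrum.

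That example is Goodwin's circuit [8],
$$X_1\longrightarrow X_2\longrightarrow\cdots\longrightarrow X_n\ \dashv\ X_1 ,$$
in which each species produces the next and the last represses the first. Its stochastic version, studied in [6, 10], is the system on $\mathbb R^n_+$
$$
\begin{cases}
dx_1=\Big(-\alpha_1x_1+\dfrac{V}{K(t)+x_n^m}\Big)dt+\sigma_1x_1\,dW^1_t,\\[2mm]
dx_i=(x_{i-1}-\alpha_ix_i)\,dt+\sigma_ix_i\,dW^i_t,\qquad 2\le i\le n .
\end{cases}\tag{1.1}
$$
Let $K$ be continuous, positive and periodic, and let $b_1\le\dots\le b_n$ be the numbers $\alpha_i+\sigma_i^2/2$ in increasing order. Suppose that $b_1>0$ and $\sigma_n>0$. Theorem 4.3 states that, as $m\to\infty$ and uniformly in $V\ge m^{2n-1}$, the Lyapunov exponents of (1.1) converge to
$$\Lambda_k=\frac{2(n+1-2k)}{2n-3}\,b_1-b_k,\qquad k=1,\dots,n. \tag{1.2}$$
Thus $\Lambda_1=b_1/(2n-3)>0$. The decay rates need not be separated, the noise need not be strong, and $K$ may be constant. Theorem 4.4 deduces that, for large $m$ and $V\ge m^{2n-1}$, the pull-back convergence in [6] fails for every initial state. How large $m$ must be depends on the fixed parameters, and our proof gives no explicit bound.

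Here is the mechanism. After a change of units, production is negligible until $x_n$ falls to about $1$. The feedback then acts in a layer of width $m^{-1}$, which Brownian motion crosses in time $m^{-2}$. To expel $x_n$ in that time through $n-1$ integrations, the loop must produce a burst $x_1\approx m^{2n-3}$. The burst takes time about $(2n-3)\log m/b_1$ to decay. Its size depends on the Brownian path inside the layer, so a relative error in $x_n$ is multiplied by about $m$ at each burst. This gives $\Lambda_1$. The work lies in excluding cancellations in the layer and in controlling exceptional bursts.

Positive Lyapunov exponents have been proved for other nonlinear stochastic equations. Known mechanisms include shear near a Hopf bifurcation [5, 11] and weakly damped conservative dynamics [2, 3]. The closest of these results is Baxendale's [2] for a damped anharmonic oscillator, which is a planar negative feedback system with additive noise. There the exponent vanishes together with the noise and the friction. Here, if all $\alpha_i>0$, the limit $\Lambda_1$ stays positive when the noise is subsequently sent to zero. Our general plan, to combine expansion on most steps with recovery by noise after the others, is in the spirit of Blumenthal, Xue and Young [4].

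Section 2 fixes the assumptions and studies the open loop. Section 3 gives moment estimates and analyzes the limiting problem in the layer. Section 4 proves the main theorems, and Section 5 contains examples.

**Convention.** Positive constants $c,C$ depend only on $n$, the $\alpha_i$, the $\sigma_i$ and $K$, unless stated otherwise. They are unchanged when $K$ is translated in time. Hence estimates from time $0$ also hold conditionally after any finite stopping time. Throughout, $m$ is sufficiently large, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$.

## 2 Preliminaries

Let $W$ be a two-sided standard Wiener process in $\mathbb R^n$ on the canonical space, with shift $\theta_t$. Let $\mathcal F_s^t$ be the completed $\sigma$-field of its increments on $[s,t]$, and $\mathcal F^t=\mathcal F^t_{-\infty}$. The following assumptions are in force throughout.

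**(A)** $n\ge2$, all $\sigma_i\ge0$, and $\sigma_n>0$.

**(L)** $\beta_i:=\alpha_i+\sigma_i^2/2>0$ for all $i$.

**(H)** $K$ is continuous, positive and $T$-periodic, $m\ge2$, and $V\ge m^{2n-1}$.

Put $B_i(t)=-\beta_it+\sigma_iW^i_t$ and $\Sigma_k=b_1+\dots+b_k$. Extend the feedback evenly in $x_n$. The substitution $x_i=e^{B_i}u_i$ turns (1.1) into a random ordinary differential equation that is $C^1$ and globally Lipschitz in $u$. It therefore generates a $C^1$ flow $\varphi(t,s,\omega)$ preserving $\mathbb R^n_+$, and solutions in $\mathbb R^n_+$ become strictly positive immediately.

**Definition 2.1** ([6, 16]). Let $T'$ be a period of $K$. A measurable $\mathbb R^n_+$-valued process $X$ is a *random periodic solution* of period $T'$ if, almost surely,
$$\varphi(t,s,\omega)X(s,\omega)=X(t,\omega),\qquad X(t+T',\omega)=X(t,\theta_{T'}\omega)\qquad(s\le t).$$
It is *adapted* if each $X(t)$ is $\mathcal F^t$-measurable.

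Divide all species by $\vartheta=(V/m^{2n-1})^{1/(m+1)}\ge1$. This does not change the derivative of the flow along a trajectory, and the feedback becomes
$$f(t,x)=\frac{m^{2n-1}}{\nu K(t)+x^m},\qquad \nu=\vartheta^{-m}\in(0,1].$$
We use these units from now on. Set
$$L=\log m,\qquad a=\frac{2n\Sigma_n}{b_1},\qquad h=\frac{(2n+a)L}{m},\qquad R=e^{L^{3/4}}.$$
Then
$$
\begin{gathered}
|xf_x|\le mf,\qquad f\le m^{2n-1}x^{-m},\\
f\ge c\,m^{2n-1}\ \text{ for }x\le1,\qquad f,\ |f_x|\le m^{-a}\ \text{ for }x\ge e^h .
\end{gathered}\tag{2.1}
$$

Let $\Phi(t,r)$ be the transition matrix of the open loop, that is, of the system with $f=0$. Write $J(t)=D\varphi(t,0,\omega)(x)$. A solution and a tangent vector $\xi(t)=J(t)\xi(0)$ satisfy
$$
\begin{aligned}
x(t)&=\Phi(t,0)x(0)+\int_0^t\Phi(t,r)e_1\,f(r,x_n(r))\,dr,\\
\xi(t)&=\Phi(t,0)\xi(0)+\int_0^t\Phi(t,r)e_1\,f_x(r,x_n(r))\,\xi_n(r)\,dr .
\end{aligned}\tag{2.2}
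$$

Fix $k\in\{1,\dots,n\}$. We follow a nonzero exterior product $z(t)=\xi^1(t)\wedge\dots\wedge\xi^k(t)$ of tangent vectors. Its coordinates $z_I$ are indexed by the $k$-element subsets of $\{1,\dots,n\}$. Put
$$I_-=\{1,\dots,k\},\qquad I_+=\{n-k+1,\dots,n\},\qquad \Phi^{(k)}=\wedge^k\Phi,$$
and let $w(t)=\max_i\sup_{0\le r\le t}|W^i_r|$.

**Proposition 2.2.**

(i) *The matrix $\Phi$ is lower triangular. For $i\ge j$ and $r,t\in[0,t_*]$, in either order,*
$$\Phi_{ij}(t,r)=\frac{(t-r)^{i-j}}{(i-j)!}\,e^{O(t_*+w(t_*))}.$$

(ii) *For $0\le r<t$, the matrix $\Phi^{(k)}(t,r)$ is nonnegative, its column $I_-$ is strictly positive, and*
$$\|\Phi^{(k)}(t,r)\|\le C(1+t-r)^{n^2}e^{Cw(t)-\Sigma_k(t-r)}.$$
*If $t-r\ge1$, then $\Phi^{(k)}_{I_+I_-}(t,r)\ge c\,e^{-Cw(t)-\Sigma_k(t-r)}$.*

(iii) *There is $q\in(0,1)$ such that, for all integers $j\ge0$,*
$$\mathbb E\sup\{\|\Phi(t,r)\|^q:\ 0\le r\le1,\ \max(r,j)\le t\le j+1\}\le Ce^{-cj}.$$

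**Proof.** Write $I'\to I$ if $I$ arises from $I'$ by increasing one element by one, and put $B_I=\sum_{i\in I}B_i$. In the open loop,
$$dz_I=\sum_{I'\to I}z_{I'}\,dt+z_I\circ dB_I .$$
Hence, with $t_0=r$ and $t_{p+1}=t$,
$$\Phi^{(k)}_{II'}(t,r)=\sum_{I'=I_0\to\dots\to I_p=I}\ \int_{r<t_1<\dots<t_p<t}\exp\sum_{l=0}^p\big(B_{I_l}(t_{l+1})-B_{I_l}(t_l)\big)\,dt_1\cdots dt_p. \tag{2.3}$$
For $t<r$ the formula holds with oriented iterated integrals. This proves (i).

Every $I$ lies on a path from $I_-$ to $I_+$, and $\min_I\sum_{i\in I}\beta_i=\Sigma_k$. This gives the positivity and the upper bound in (ii). For the lower bound, take a path through a minimizing set. Restrict the jumps leading to that set to $[r,r+\frac12]$, and the later jumps to $[t-\frac12,t]$.

Finally, (iii) follows for small $q$ from (ii) with $k=1$ and the bound $\mathbb Ee^{uw(t)}\le Ce^{Cu^2t}$. ∎

We also need a form of the classical Wronskian criterion.

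**Lemma 2.3.** *Let $u_1,\dots,u_k$ be continuous $\mathbb R^k$-valued functions on an interval. Suppose that $u_i'=c_iu_{i-1}$ for $2\le i\le k$, with continuous scalar functions $c_i$. If $\det(u_1,\dots,u_k)\equiv0$, then some fixed nonzero vector is orthogonal to $u_k$ throughout a subinterval.*

**Proof.** Let $i$ be the largest index for which $u_i,\dots,u_k$ are dependent at every point. If $i=k$, then $u_k\equiv0$. Otherwise $u_{i+1},\dots,u_k$ are independent on a subinterval. Their span there contains $u_i$, and hence contains their derivatives. It is thus a constant subspace of dimension less than $k$. ∎

Put $y=\log x_n$ and $p=x_{n-1}/x_n$. Then
$$dy=p\,dt+dB_n,\qquad p\ge0. \tag{2.4}$$

**Definition 2.4.** Suppose that $y(0)=h$. Set $\tau_0=0$ and
$$\tau_j'=\inf\{t>\tau_j:y(t)=2h\},\qquad \tau_{j+1}=\inf\{t>\tau_j':y(t)=h\}.$$
We call $[\tau_j,\tau_j']$ a *visit* and $[\tau'_j,\tau_{j+1}]$ a *flight*. A state $(x,z)$ is *regular* if
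$$y=h,\qquad |x|\le R,\qquad |z|\le R\,|z_{I_+}|.$$
Let $N$ be the first $j$ such that $\tau_j\ge1$ and the state at $\tau_j$ is regular. Put $\rho=\tau_N$.

## 3 Moment estimates and asymptotic behavior

The first four lemmas show that exceptional visits and flights cost only $O(L)$. We write $x,z$ for $x(0),z(0)$.

**Lemma 3.1.** *Suppose that $y(0)\ge h$, and let $D$ be the first time at which $y=h$. Then*
$$\|D\|_2+\Big\|\log\frac{|z(D)|}{|z|}\Big\|_2\le C(1+\log|x|),\qquad \Big\|\log^+\frac{|x(D)|}{|x|}\Big\|_2\le C.$$
*Moreover, for every $R_0\ge1$,*
$$\mathbb P\big(x_n(t)\le2\text{ and }|x(t)|>R_0\text{ for some }t\in[1,D]\big)\le C/R_0. \tag{3.1}$$

**Proof.** For $t\le D$, (2.1) and (2.2) give
$$1\le|x(t)|\le|x|\Big(\|\Phi(t,0)\|+m^{-a}\int_0^t\|\Phi(t,r)\|\,dr\Big).$$
Choose an integer $j_0$ with $\mathbb E\|\Phi(j_0,0)\|^q\le\frac14$. For large $m$, the Markov property yields
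$$\mathbb P(D>jj_0)\le\mathbb E\big[|x(jj_0)|^q;\,D>jj_0\big]\le2^{-j}|x|^q .$$
This bounds $\|D\|_2$. Summing over intervals of length $j_0$ also gives $\mathbb E\sup_{t\le D}|x(t)|^q\le C|x|^q$, which proves the bound for $x(D)$. On $[0,D]$ the linear equation for $z$ has coefficients bounded by $C$. By Itô's formula, $\log|z|$ has bounded drift and diffusion coefficients there, so the bound for $z(D)$ follows.

Suppose that the event in (3.1) occurs at a time $t\in[j+1,j+2]$. By Proposition 2.2(i),
$$x_n(t)\ge|x(j)|/\Theta_j,\qquad |x(t)|\le\Theta_j|x(j)|,$$
where $\Theta_j$ is independent of $\mathcal F^j$ and $\mathbb E\Theta_j^3\le C$. Thus $\Theta_j\ge|x(j)|/2$ and $\Theta_j\ge R_0/|x(j)|$, so $\Theta_j^3\ge R_0|x(j)|/4$. The probability in (3.1) is therefore at most
$$\frac C{R_0}\,\mathbb E\sum_{0\le j<D}|x(j)|^{-1}.$$
For an integer $l\ge0$, apply the bound on $D$ at the first integer $j<D$ with $e^l\le|x(j)|<e^{l+1}$. It shows that the expected number of such integers is at most $C(l+1)$. Summing $C(l+1)e^{-l}$ proves (3.1). ∎

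**Lemma 3.2.** *Let $D$ be the first time at which $y=2h$. It is almost surely finite if $y(0)\le2h$. If $y(0)=h$, then*
$$\|D\|_2\le C,\qquad \Big\|\log^+\frac{|x(D)|}{|x|}\Big\|_2\le CL,\qquad \Big\|\log\frac{|z(D)|}{|z|}\Big\|_2\le C(L+\log|x|).$$

**Proof.** First let $y(0)\le2h$. By (2.4), the drift of $(y^+)^2$ before time $D$ is at least $(\sigma_n^2-4h\beta_n)\mathbf 1_{y>0}$. Hence
$$\mathbb E\int_0^D\mathbf 1_{y>0}\,dt\le Ch^2. \tag{3.2}$$
Let $\eta$ be the time spent in $\{y\le0\}$ during $[0,D\wedge1]$. On that set $f\ge cm^{2n-1}$. Also, the integral of $(D\wedge1-r)^{n-1}$ over any subset of $[0,D\wedge1]$ of measure $\eta$ is at least $\eta^n/n$. So (2.2) and Proposition 2.2(i) give
$$\min\Big\{x_n(D\wedge1),\ \int_0^{D\wedge1}x_{n-1}\,dt\Big\}\ge c\,e^{-Cw(1)}m^{2n-1}\eta^n. \tag{3.3}$$
Since $x_n\le2$, we obtain $\mathbb E\eta\le Cm^{-(2n-1)/n}\le Ch$. Thus $\mathbb P(D>1)\le\mathbb E(D\wedge1)\le Ch\le\frac12$, uniformly in the initial state. By the Markov property, $D$ is finite and
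$$\mathbb ED+\mathbb ED^2\le C\,\mathbb E(D\wedge1). \tag{3.4}$$

Now let $y(0)=h$, and put $\Pi(t)=\int_0^tp\,dr=y(t)-h-B_n(t)$. Optional stopping gives $\mathbb E\Pi(D\wedge1)\le Ch$. As $p\ge x_{n-1}/2$, inequality (3.3) and Hölder's inequality improve the bound on $\eta$ to
$$\mathbb E\eta\le C(h/m^{2n-1})^{1/n}\le Ch^2.$$
With (3.2) and (3.4), this gives $\mathbb ED+\mathbb ED^2\le Ch^2$. By Doob's inequality, $\zeta=\sup_{t\le D}|B_n(t)|$ satisfies $\|m\zeta\|_2\le CL$. On $[0,D]$ we have
$$y\ge-\zeta,\qquad f\le m^{2n-1}e^{m\zeta},\qquad \Pi\le h+\zeta .$$

Let $\Xi=(1+D)\sup_{0\le r\le t\le D}\|\Phi(t,r)\|$. Split the range of $r$ into unit intervals. By Proposition 2.2(iii) and independence of increments, the $q$-th moment of the supremum is at most $C\sum_{j\ge0}\mathbb P(D\ge j)\le C$. Hence $\|\log\Xi\|_2\le C$. The bound for $x(D)$ now follows from
$$|x(D)|\le\Xi\,(|x|+m^{2n-1}e^{m\zeta}).$$

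For a tangent vector with $|\xi(0)|=1$, let $v=\xi_n/x_n$ and $M(t)=\sup_{[0,t]}|v|$. Since $|f_x\xi_n|\le mf|v|$, a comparison of the two lines of (2.2) gives
$$|\xi_i(t)|\le\Xi+mM(t)x_i(t).$$
Also $v'=\xi_{n-1}/x_n-pv$, so $|v|'\le\Xi e^\zeta+mpM$ almost everywhere. Gronwall's inequality yields
$$M(D)\le(1+D\,\Xi\,e^\zeta)\,e^{m(h+\zeta)}.$$
Therefore $\log^+\|J(D)\|$ has $L^2$ norm at most $C(L+\log|x|)$. The same holds for $\log^+\|J(D)^{-1}\|$, because $\|J^{-1}\|\le\|J\|^{n-1}/\det J$ and $\det J(D)=\exp\sum_iB_i(D)$. This proves the bound for $z(D)$. ∎

**Lemma 3.3.** *There are $c>0$ and an integer $j_1$ such that $\mathbb P(N\le j_1)\ge c$ for every initial state with $y=h$.*

**Proof.** *Step 1: leaving the layer.* Write
$$x_n(t)=e^{B_n(t)}\big(e^h+Q(t)\big),\qquad Q(t)=\int_0^te^{-B_n}x_{n-1}\,dr. \tag{3.5}$$
By Brownian scaling, the event that $B_n\le-3h$ on $[h^2,2h^2]$ has probability at least some $c_1>0$. Choose $C_0$ with $\mathbb P(w(2)>C_0)\le c_1/5$, and intersect this event with $\{w(2)\le C_0\}$.

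On the intersection, $Q(2h^2)\ge h$. Otherwise $y\le0$ on $[h^2,2h^2]$, and (2.1) gives $Q(2h^2)\ge cm^{2n-1}h^{2n}>h$, a contradiction. Since $e^{-B_{n-1}}x_{n-1}$ is nondecreasing, we also have $Q'(t)\ge cQ'(r)$ for $r\le t\le2$. Consequently $Q(t)\ge c_2t/h$ on $[2h^2,2]$, and there
$$y(t)\ge B_n(t)+\log(1+c_2t/h).$$

For large fixed $C_1$ and all large $m$, the right side exceeds $2h$ on $[C_1h^2,2]$ and exceeds $\log2$ on $[1,2]$, except with probability $c_1/5$. To see this, consider three ranges.

- On $[C_1h^2,h]$ the logarithm is at least $ct/h$. Rescale by $t=h^2u$ and use $W_u/u\to0$.
- On $[h,\sqrt h]$ it is at least $\log(1+c_2)$, while $\sup|B_n|\to0$.
- On $[\sqrt h,2]$ it tends uniformly to infinity.

By (2.4), $B_n$ falls by at least $h$ in each flight. Thus each flight lasts longer than $C_1h^2$ with conditional probability bounded below. Choose $j_1$ with $\mathbb P(\tau_{j_1}\le C_1h^2)\le c_1/5$.

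*Step 2: returning with bounded state.* Apply (3.1) from time $1$, with a fixed $R_0$ such that $C/R_0\le c_1/5$. With probability at least $c_1/5$, one of the first $j_1$ flights contains $[1,2]$ and then first descends to $x_n=2$ at a point with $|x|\le R_0$. By the strong Markov property, it suffices to show that from such a point the flight ends in a regular state with probability at least $c$, whatever $z$ is.

*Step 3: restoring the direction.* Suppose that this probability tends to zero along a sequence with $m\to\infty$. Drive all these systems by the same $W$, normalize $|z|=1$, and pass to a subsequence whose initial states converge. The limit of $z$ is again an exterior product. Let $(\bar x(t),\bar z(t))$ be the open-loop solution from the limiting state, and let $\bar D<\infty$ be the first time at which $\bar x_n=1$.

By (2.1), the solutions converge to $(\bar x,\bar z)$ uniformly on bounded time intervals, as long as their flights last. As $\sigma_n>0$, the process $\bar x_n$ takes values below $1$ immediately after $\bar D$. So the flights end at times converging to $\bar D$. Since $R\to\infty$, we have a contradiction once we show that $\mathbb P(\bar z_{I_+}(\bar D)\ne0)>0$.

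The function $\bar z_{I_+}$ cannot vanish identically on an interval. If it did, apply Lemma 2.3 to the rows $e^{-B_i}(\xi^1_i,\dots,\xi^k_i)$, $i\in I_+$, where $\bar z=\xi^1\wedge\dots\wedge\xi^k$. We would obtain a nonzero open-loop solution with $\xi_n\equiv0$ on a subinterval. But then $\xi_{n-1},\dots,\xi_1$ vanish there in turn.

Hence, for some rational $r$, the event $\{r<\bar D,\ \bar z_{I_+}(r)\ne0\}$ has positive probability. On this event, condition on $\mathcal F^r$ and put $u=\log\bar x_n(r)+1$. For each small $\delta$, there is positive probability that $B_n$ falls by $u$ during $[r,r+\delta]$ while every $B_i$ oscillates by at most $u+1$. On these paths, (2.3) shows that the off-diagonal entries of $\Phi$ and $\Phi^{(k)}$ are $O(\delta)$. For small enough $\delta$, it follows that $\bar D\le r+\delta$ and that $\bar z_{I_+}\ne0$ on $[r,r+\delta]$. ∎

**Lemma 3.4.** *From every regular state,*
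$$\|\rho\|_{3/2}+\Big\|\log\frac{|z(\rho)|}{|z|}\Big\|_{3/2}\le CL .$$

**Proof.** Lemmas 3.1 and 3.2 show that $\log|x(\tau_j)|$ and $\log|x(\tau_j')|$ have $L^2$ norm at most $C(j+1)L$. By the same lemmas, so does
$$A_j=\tau_{j+1}-\tau_j+\Big|\log\frac{|z(\tau_{j+1})|}{|z(\tau_j)|}\Big|.$$
Iterating Lemma 3.3 gives $\mathbb P(N>j)\le Ce^{-cj}$. Hence
$$\Big\|\sum_{j<N}A_j\Big\|_{3/2}\le\sum_{j\ge0}\|A_j\|_2\,\mathbb P(N>j)^{1/6}\le CL .\qquad∎$$

We now describe one burst in the limit. Let $\mathsf B:\mathbb R\to\mathbb R$ be a process with $\mathsf B(0)=0$. For $s\ge0$, let $\mathsf B(s)/\sigma_n$ be a Brownian motion and $\mathsf B(-s)/\sigma_n$ an independent three-dimensional Bessel process. By the law of the iterated logarithm and the Dvoretzky–Erdős test [14], there is almost surely a finite random $C$ with
$$|\mathsf B(s)|\le C+|s|^{2/3}\quad(s\in\mathbb R),\qquad \mathsf B(s)\ge|s|^{1/3}-C\quad(s\le0). \tag{3.6}$$
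From here to the end of the proof of Lemma 4.1, constants may be random.

Fix $\bar\nu\ge0$, put $F(Y)=1/(\bar\nu+e^Y)$, and consider
$$Y=\mathsf B+U,\qquad U(s)=\int_{-\infty}^s\frac{(s-r)^{n-1}}{(n-1)!}F(Y(r))\,dr. \tag{3.7}$$
For $Y\ge\mathsf B$, both $F(Y)$ and $|F'(Y)|$ are at most $e^{-\mathsf B}$. By (3.6), Picard iteration gives a unique solution on each half-line $(-\infty,s_1]$, and hence on $\mathbb R$. For $s\ge0$ we have $U(s)\ge cs^{n-1}$, so $Y(s)\ge|s|^{1/3}-C$ on $\mathbb R$. In particular,
$$\Gamma:=\int_{\mathbb R}F(Y(s))\,ds\in(0,\infty).$$

Let $E$ be the matrix with $Ee_i=e_{i+1}$ for $i<n$ and $Ee_n=0$. Define $S$ by
$$S'=F'(Y(s))\,e^{-sE}e_1e_n^{\mathsf T}e^{sE}\,S,\qquad S(-\infty)=\mathrm{Id}. \tag{3.8}$$
The coefficient is integrable, so $S(s)$ is invertible and $S(\infty)$ exists. Let $G(s)$ be the minor of $S(s)$ with rows $I_-$ and columns $I_+$, and put $G=G(\infty)$.

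**Lemma 3.5.** *Almost surely, $G\ne0$.*

**Proof.** First, $G(s)$ does not vanish identically on $[0,\infty)$. The matrix $e^{sE}S(s)$ has the same $(I_-,I_+)$ minor, and its columns solve
$$\xi_1'=F'(Y)\xi_n,\qquad \xi_i'=\xi_{i-1}\quad(2\le i\le n).$$
If the minor vanished identically, Lemma 2.3 would give a nonzero solution with $\xi_k\equiv0$ on an interval. Then $\xi_1,\dots,\xi_k$ vanish there. Since $F'<0$, so does $\xi_n$, and then all components vanish. This is impossible.

It thus suffices to fix a rational $s_0\ge0$ and prove that $G\ne0$ almost surely on $\{G(s_0)\ne0\}$. Write
$$\mathsf B=\tilde{\mathsf B}+\gamma g,\qquad g(s)=\min\{1,(s-s_0)^+\},\qquad \gamma=\mathsf B(s_0+1)-\mathsf B(s_0).$$
The nondegenerate Gaussian variable $\gamma$ is independent of $\tilde{\mathsf B}$, and $G(s_0)$ depends only on $\tilde{\mathsf B}$. Fix $\tilde{\mathsf B}$, and let $H(u)$ be the value of $G$ for the path $\tilde{\mathsf B}+ug$.

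Put $\kappa=\frac12U^{(n-1)}(0)>0$, which does not depend on $u$. For real $u$, $s\ge0$ and $0\le j<n$,
$$U^{(j)}(s)\ge2\kappa\,\frac{s^{n-1-j}}{(n-1-j)!}. \tag{3.9}$$
By dominated convergence, the coefficient in (3.8) tends to zero in $L^1(s_0,\infty)$ as $u\to+\infty$. Hence $H(u)\to G(s_0)$.

We claim that $H$ is real analytic. Fix $u_0\in\mathbb R$. On the half-plane $\operatorname{Re}Y>\log(2\bar\nu+1)$, the function $F$ is holomorphic and $|F|,|F'|\le4e^{-\operatorname{Re}Y}$. Set
$$\underline Y(s)=\tilde{\mathsf B}(s)+u_0-1+\kappa\,\frac{s^{n-1}}{(n-1)!}.$$
Choose $s_1\ge s_0+1$ such that $\underline Y>\log(2\bar\nu+1)$ on $[s_1,\infty)$ and $\int_{s_1}^\infty4e^{-\underline Y}ds<\kappa/2$.

Ordinary differential equations depend analytically on parameters. So, on $[s_0,s_1]$, the functions $U,\dots,U^{(n-1)}$ and $S$ extend holomorphically to $u$ in a complex disc about $u_0$. Shrink the disc so that its radius is less than $1$ and the real parts satisfy (3.9) at $s_1$, with $\frac32\kappa$ in place of $2\kappa$.

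As long as $\operatorname{Re}U^{(n-1)}\ge\kappa$ after $s_1$, Taylor's formula gives $\operatorname{Re}Y\ge\underline Y$. Since $U^{(n)}=F(Y)$, the total change of $U^{(n-1)}$ in that time is less than $\kappa/2$. The solution therefore continues for all $s\ge s_1$, with $\operatorname{Re}Y\ge\underline Y$. The coefficient of (3.8) has an integrable bound on $[s_1,\infty)$ that is uniform on the disc. Thus $S(\infty)$ is holomorphic there, which proves the claim.

If $G(s_0)\ne0$, the analytic function $H$ is not identically zero. It has at most countably many zeros, and $\gamma$ avoids them almost surely. ∎

## 4 Main results

We first identify a typical burst and the flight that follows it. Put $t_1=m^{-3/4}$.

**Lemma 4.1.** *Consider a sequence of systems with $m\to\infty$, with arbitrary translates of $K$ and regular initial states. Suppose that $\nu K(0)\to\bar\nu$. The systems can be coupled with $\mathsf B$ so that, almost surely,*
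$$x(t_1)=m^{2n-3}\big(\Gamma e_1+o(1)\big),\qquad z(t_1)=m^{2k(n-k)}z_{I_+}(0)\big(Ge_{I_-}+o(1)\big). \tag{4.1}$$
*Moreover, $x_n>2$ on $[t_1,2]$ with probability tending to one.*

**Proof.** We use Williams' time reversal theorem [15, Chapter VII]. It states that a three-dimensional Bessel process from $0$, reversed from its last passage at a level, is a Brownian motion from that level run until it hits $0$. Let $\ell$ be the largest $s$ with $\mathsf B(-s)=mh$. Then
$$W^n_t=\frac{\mathsf B(m^2t-\ell)-mh}{m\sigma_n},\qquad t\ge0,$$
is a standard Brownian motion. Take $W^1,\dots,W^{n-1}$ independent of $\mathsf B$ and the same for all $m$. By (3.6), almost surely $\ell\to\infty$, $\ell=O(L^3)$ and $w(t_1)\to0$.

For $0\le t\le t_1$, introduce
$$t_c=\frac{\ell}{m^2},\qquad s=m^2(t-t_c),\qquad Y_m(s)=my(t),\qquad F_m(s)=\frac1{\nu K(t)+e^{Y_m(s)}}.$$
Equations (3.5) and (2.2), with Proposition 2.2(i), give
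$$
\begin{aligned}
Y_m(s)&=\mathsf B(s)-m\beta_nt+m\log\big(1+e^{-h}Q(t)\big),\\
mQ(t)&=O(mRt)+(1+o(1))\int_{-\ell}^s\frac{(s-r)^{n-1}}{(n-1)!}F_m(r)\,dr .
\end{aligned}\tag{4.2}
$$
Both terms in the second line are nonnegative.

Fix $s_1$. On $[-\ell,s_1]$ we have $mRt\to0$ uniformly. Hence $Y_m\ge\mathsf B-1$ and $F_m\le e^{1-\mathsf B}$ for large $m$, and $mQ$ is bounded. Also $\nu K(t)\to\bar\nu$ uniformly for $t\le t_1$. Subtracting (3.7) and using dominated convergence, we obtain
$$|Y_m-Y|(s)\le o(1)+\int_{-\ell}^s(s_1-r)^{n-1}e^{1-\mathsf B(r)}|Y_m-Y|(r)\,dr .$$
By Gronwall's inequality, $Y_m\to Y$ locally uniformly.

For $1\le s\le m^2(t_1-t_c)\le m^{5/4}$, the part $-1\le r\le0$ of the integral in (4.2) gives $mQ\ge cs$. The logarithmic term is therefore at least $c\min(s,m)\ge cs^{4/5}$, while $m\beta_nt\le Cs^{1/5}$. With (3.6), this shows that
$$Y_m(s)\ge|s|^{1/3}-C\qquad(0\le t\le t_1), \tag{4.3}$$
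where $C$ does not depend on large $m$. Hence $\int F_m\,ds\to\Gamma$. Since $f\,dt=m^{2n-3}F_m\,ds$ and $R=o(m)$, the first formula in (4.1) follows from (2.2).

The production during $-1\le s\le0$ also gives, for $t_1\le t\le2$,
$$x_n(t)\ge c\,e^{-Cw(2)}m^{2n-3}t_1^{\,n-1}\ge c\,e^{-Cw(2)}m^{1/4}.$$
This proves the last assertion of the lemma.

For the derivative, write $J(t)=\Phi(t,t_c)\,\mathcal S(t)\,\Phi(t_c,0)$. Pathwise,
$$\mathcal S'=f_x\,\Phi(t_c,t)e_1e_n^{\mathsf T}\Phi(t,t_c)\,\mathcal S,\qquad \mathcal S(0)=\mathrm{Id}.$$
Let $\Delta=\operatorname{diag}(m^{-2},m^{-4},\dots,m^{-2n})$. In the time $s$, the coefficient matrix of the equation for $\Delta^{-1}\mathcal S\Delta$ has $(i,j)$ entry
$$-(1+o(1))\,F_m^2\,e^{(1-1/m)Y_m}\,\frac{(-s)^{i-1}}{(i-1)!}\,\frac{s^{n-j}}{(n-j)!}.$$
Extend it by zero outside $0\le t\le t_1$. By (4.3), it converges in $L^1(\mathbb R)$ to the coefficient in (3.8). Thus $\Delta^{-1}\mathcal S(t_1)\Delta\to S(\infty)$.

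Undoing the conjugation multiplies the $(I,I')$ minor by $m$ to the power $2\sum_{i\in I'}i-2\sum_{i\in I}i$. This exponent is $2k(n-k)$ for $(I_-,I_+)$ and is smaller by at least $2$ for every other pair.

By regularity and (2.3), the vector $\Phi^{(k)}(t_c,0)z(0)$ has $I_+$ coordinate $(1+o(1))z_{I_+}(0)$ and norm $O(R|z_{I_+}(0)|)$. Finally, $R=o(m^2)$ and $\Phi(t_1,t_c)\to\mathrm{Id}$. This proves the second formula in (4.1). ∎

**Lemma 4.2.** *As $m\to\infty$,*
$$\frac{\rho}{L}\longrightarrow\frac{2n-3}{b_1},\qquad \frac1L\log\frac{|z(\rho)|}{|z(0)|}\longrightarrow2k(n-k)-\frac{(2n-3)\Sigma_k}{b_1}$$
*in $L^1(\mathbb P)$. The convergence is uniform over regular initial states, translates of $K$, and $V\ge m^{2n-1}$.*

**Proof.** Lemma 3.4 gives uniform integrability. Since $\nu K(0)$ is bounded, it suffices to prove convergence in probability along every sequence as in Lemma 4.1.

Let $T_*=(2n-2)L/b_1$. By Lemmas 3.5 and 4.1, with probability tending to one we have $x_n>2$ on $[t_1,2]$ and
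$$w(T_*),\ \ |\log\Gamma|,\ \ \big|\log|G|\big|\ \le\ L^{2/3}.$$
We work on this event. The flight in progress at $t_1$ ends at a time $D>2$. Proposition 2.2(ii) bounds the open-loop matrices by $m^{o(1)}$ up to time $T_*$. By (2.1) and variation of constants, for $t_1\le t\le D\wedge T_*$,
$$
\begin{aligned}
|x(t)-\Phi(t,t_1)x(t_1)|&\le m^{-a+o(1)},\\
|z(t)-\Phi^{(k)}(t,t_1)z(t_1)|&\le m^{-a+o(1)}|z(t_1)|.
\end{aligned}\tag{4.4}
$$

The law of $\Phi^{(k)}(t_1+1,t_1)$ does not depend on $m$, and its column $I_-$ is strictly positive. So (4.1) implies, with probability tending to one, that the coordinatewise inequalities
$$\tfrac12\,\Phi^{(k)}(t,t_1)e_{I_-}\le\frac{\Phi^{(k)}(t,t_1)z(t_1)}{m^{2k(n-k)}z_{I_+}(0)\,G}\le2\,\Phi^{(k)}(t,t_1)e_{I_-}$$
hold at $t=t_1+1$. They then hold at all later times, because the open-loop matrices are nonnegative. The same argument applies to $x$.

Write $\approx$ for equality up to a factor $e^{O(L^{2/3})}$. Since $e^{-\Sigma_kT_*}\ge m^{-a+2}$, the errors in (4.4) are negligible. Proposition 2.2(ii) gives, for $2\le t\le D\wedge T_*$,
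$$x_n(t)\approx|x(t)|\approx m^{2n-3}e^{-b_1t},$$
$$|z_{I_+}(t)|\approx|z(t)|\approx m^{2k(n-k)}e^{-\Sigma_kt}|z_{I_+}(0)|.$$
As $x_n\ge1$ during a flight, we have $D<T_*$. The equality $x_n(D)=e^h$ then yields
$$D=(2n-3)L/b_1+O(L^{2/3}).$$
The state at $D$ is regular, because $L^{2/3}=o(\log R)$. Hence $\rho=D$. Since $\log(|z(0)|/|z_{I_+}(0)|)\le L^{3/4}$, both limits follow. ∎

Let $\chi_1(t)\ge\dots\ge\chi_n(t)$ be the singular values of $J(t)$.

**Theorem 4.3.** *Assume (A), (L) and (H), and define $\Lambda_k$ by (1.2). For every $\varepsilon>0$ there is $m_0$, depending only on $\varepsilon$, $n$, the $\alpha_i$, the $\sigma_i$ and $K$, with the following property. If $m\ge m_0$ and $V\ge m^{2n-1}$, then for every $x\in\mathbb R^n_+$, almost surely,*
$$\limsup_{t\to\infty}\Big|\frac1t\log\chi_k(t)-\Lambda_k\Big|\le\varepsilon,\qquad k=1,\dots,n. \tag{4.5}$$
*For every such $x$ and every $\xi\ne0$, almost surely,*
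$$\limsup_{t\to\infty}\Big|\frac1t\log|J(t)\xi|-\frac{b_1}{2n-3}\Big|\le\varepsilon. \tag{4.6}$$

**Proof.** Fix $k$ and a nonzero exterior product $z(0)$. By Lemmas 3.1–3.3, the solution reaches a regular state at a finite stopping time $\rho_0$. Apply Definition 2.4 repeatedly to obtain regular times $\rho_0<\rho_1<\cdots$.

Let $\delta>0$. For large $m$, Lemma 4.2 gives
$$\Big|\mathbb E[\rho_{j+1}-\rho_j\mid\mathcal F^{\rho_j}]-\frac{2n-3}{b_1}L\Big|\le\delta L,$$
$$\Big|\mathbb E\Big[\log\frac{|z(\rho_{j+1})|}{|z(\rho_j)|}\,\Big|\,\mathcal F^{\rho_j}\Big]-\Big(2k(n-k)-\frac{(2n-3)\Sigma_k}{b_1}\Big)L\Big|\le\delta L .$$
Both sequences of increments are bounded in $L^{3/2}$ by Lemma 3.4. Averages of martingale differences bounded in $L^{3/2}$ tend to zero almost surely [9, Theorem 2.18]. Thus, if $\delta$ is small enough, all limit points of $\rho_j^{-1}\log|z(\rho_j)|$ lie within $\varepsilon/2$ of
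$$\frac{2k(n-k)}{2n-3}\,b_1-\Sigma_k=\Lambda_1+\dots+\Lambda_k .$$

By the Borel–Cantelli lemma, $\rho_{j+1}-\rho_j=o(j)$. For fixed $m$ and $V$, the function $f_x$ is bounded. Itô's formula then expresses $\log|z(t)|$ as a Lipschitz process plus a martingale that is almost surely $o(t)$. So the same conclusion holds for $t^{-1}\log|z(t)|$ as $t\to\infty$.

The case $k=1$ is (4.6). The product $\chi_1\cdots\chi_k=\|\wedge^kJ\|$ is comparable to $\max_I|(\wedge^kJ)e_I|$. Subtracting the results for $k$ and $k-1$ proves (4.5). ∎

For an ergodic stationary law of the period-$T$ Markov chain, the multiplicative ergodic theorem [1] gives limits $\lambda_k=\lim t^{-1}\log\chi_k(t)$. These are its Lyapunov exponents, and Theorem 4.3 says that $|\lambda_k-\Lambda_k|\le\varepsilon$ for every such law.

**Theorem 4.4.** *Assume (A), (L) and (H). Let $m\ge m_0$, where $m_0$ is given by Theorem 4.3 with $\varepsilon=\Lambda_1/2$, and let $T'$ be any period of $K$.*

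(i) *Let $X,\tilde X$ be solutions in $\mathbb R^n_+$ driven by the same noise, whose pair of initial states is independent of the future noise. There is no event of positive probability on which $X(0)\ne\tilde X(0)$ and $X(jT')-\tilde X(jT')\to0$ in probability.*

(ii) *For no $x\in\mathbb R^n_+$ does the pull-back trajectory $\varphi(0,-jT',\cdot)x$ converge in probability.*

(iii) *There is no adapted random periodic solution of period $T'$.*

**Proof.** In this proof, constants may depend on $m$, $V$ and $T'$.

(i) We use the Furstenberg–Khasminskii method of adjoining a direction to the state. The difference $X-\tilde X$ solves the tangent equation with $f_x$ replaced by its average between $X_n$ and $\tilde X_n$. Let $\bar J(x,\tilde x)$ be the transition matrix of this equation over one period. It equals $J(T')$ when $x=\tilde x$.

Define a Markov chain on $\mathbb R^n_+\times\mathbb R^n_+\times S^{n-1}$ by
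$$Z_j=(X(jT'),\tilde X(jT'),u_j),\qquad u_{j+1}=\bar Ju_j/|\bar Ju_j|,$$
where $u_0$ is the direction of $X(0)-\tilde X(0)$ whenever this is nonzero. The chain is Feller. Since $f_x$ is bounded, $\log|\bar Ju|$ is bounded in $L^2$. Its mean $g(x,\tilde x,u)$ is therefore bounded and continuous.

Suppose that an event $\mathcal A$ as in (i) exists. Shrink it so that the initial states are bounded and uniformly separated on it. Since $f$ is bounded, (2.2) and Proposition 2.2(iii) give
$$\sup_j\mathbb E\big[|X(jT')|^q+|\tilde X(jT')|^q\mid\mathcal A\big]<\infty. \tag{4.7}$$
So the measures $\mu_l=l^{-1}\sum_{j<l}\mathbb P(Z_j\in\cdot\mid\mathcal A)$ converge along a subsequence to a probability measure $\mu$. It is carried by $\{x=\tilde x\}$.

Averages of martingale differences bounded in $L^2$ tend to zero in $L^2(\mathbb P)$, and hence in $L^1(\mathbb P(\cdot\mid\mathcal A))$. Applied to bounded continuous functions of $Z_j$, this shows that $\mu$ is stationary. Applied to $\log|\bar Ju_j|$, it shows that along the subsequence
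$$\int g\,d\mu=\lim\frac1l\,\mathbb E\Big[\log\frac{|X(lT')-\tilde X(lT')|}{|X(0)-\tilde X(0)|}\,\Big|\,\mathcal A\Big]\le0,$$
where the inequality uses (4.7). On the other hand, stationarity gives
$$\int g\,d\mu=\int\mathbb E\Big[\frac1j\log|J(jT')u|\Big]d\mu$$
for every $j\ge1$. The variables in brackets are bounded in $L^2$. By (4.6) and Fatou's lemma for uniformly integrable sequences, $\int g\,d\mu\ge T'\Lambda_1/2>0$. This is a contradiction.

(ii) Every solution from a deterministic initial state satisfies
$$x_n(T')\ge e^{B_n(T')-B_n(T'/2)}\,x_n(T'/2).$$
The two factors are independent and positive, and the first is unbounded. So $x(T')$ is not deterministic.

Now $\varphi(0,-jT')x-\varphi(0,-(j+1)T')x$ has the law of $X(jT')-\tilde X(jT')$, where $X(0)=x$ and $\tilde X(0)=\varphi(0,-T')x$. These initial states differ with positive probability, and (i) applies.

(iii) Let $X$ be such a solution. Let $\tilde\omega$ agree with $\omega$ at positive times and be an independent copy at negative times. Put $\tilde X(t)=X(t,\tilde\omega)$.

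Approximate $X(0)$ in probability by $\mathcal F^0_{-r}$-measurable variables. Each approximation takes the same value at $\theta_{jT'}\omega$ and $\theta_{jT'}\tilde\omega$ once $jT'\ge r$. Periodicity therefore gives $X(jT')-\tilde X(jT')\to0$ in probability. By (i), the independent copies $X(0)$ and $\tilde X(0)$ agree almost surely. Thus $X(0)$ is deterministic, and so is $X(T')$. This contradicts the first observation in (ii). ∎

## 5 Examples

Under (A) and (L), the limits (1.2) satisfy $\Lambda_1>0>\Lambda_1+\Lambda_2$, and they are distinct. So for large $m$ and $V\ge m^{2n-1}$, the Lyapunov spectrum is simple and has exactly one positive exponent. In the same regime, the Lyapunov (Kaplan–Yorke) dimension satisfies
$$1+\frac{\lambda_1}{|\lambda_2|}\ \longrightarrow\ 1+\frac{b_1}{3b_1+(2n-3)(b_2-b_1)}\in\Big(1,\frac43\Big]. \tag{5.1}$$

**Example 5.1 (Time-periodic Goodwin system).** Let $K(t)=K_0+\sin t$ with $K_0>2$, and let all $\alpha_i,\sigma_i$ be positive. This is the Goodwin example of [6]. It is shown there that a globally attracting random periodic solution exists when $mV/(K_0-1)$ is small.

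Keep the same $\alpha_i$, $\sigma_i$ and $K_0$. For large $m$ and every $V\ge m^{2n-1}$, Theorems 4.3 and 4.4 show that the top exponent is positive and that no pull-back trajectory converges. There is then no adapted random periodic solution of period $2\pi j$, for any $j\ge1$.

**Example 5.2 (Autonomous loop with equal rates).** Let $K$ be constant, $\alpha_i=\alpha>0$ and $\sigma_i=\sigma>0$. Then
$$(\Lambda_1,\dots,\Lambda_n)=\frac{\alpha+\sigma^2/2}{2n-3}\,\big(1,\,-3,\,-7,\,\dots,\,5-4n\big).$$
The limit in (5.1) is $4/3$ for every length $n$ and every $\sigma>0$. Also, with $V\ge m^{2n-1}$,
$$\lim_{\sigma\downarrow0}\ \lim_{m\to\infty}\lambda_1=\frac{\alpha}{2n-3}>0 .$$
At $\sigma=0$, the system obeys the Poincaré–Bendixson theorem [12] for all $m$ and $V$.

**Example 5.3 (Two species).** Let $n=2$, let $K$ be constant, and let $\alpha_1,\alpha_2>0$. Without noise, the system has bounded orbits, a single equilibrium which is a sink, and negative divergence. It is therefore globally asymptotically stable at every gain.

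With any fixed $\sigma_2>0$, as $m\to\infty$ with $V\ge m^3$,
$$\lambda_1\to b_1,\qquad \lambda_2\to-2b_1-b_2 .$$
In the limit, the closed loop separates nearby trajectories at exactly the rate at which the open loop brings them together.

**Example 5.4.** Take the linear part of the final example of [6], namely $\alpha=(8,9,10)$ and $\sigma=(\frac12,\frac14,\frac13)$. Close the loop with the repression $m^5/(3+\sin t+x_3^m)$. Then $b=(\frac{65}8,\frac{289}{32},\frac{181}{18})$, and as $m\to\infty$,
$$(\lambda_1,\lambda_2,\lambda_3)\longrightarrow\Big(\frac{65}{24},\,-\frac{289}{32},\,-\frac{188}{9}\Big).$$

## References

[1] L. Arnold, *Random Dynamical Systems*, Springer, 1998.

[2] P. H. Baxendale, Instability of a nonlinear oscillator with small friction and small additive noise, arXiv:2606.11389.

[3] J. Bedrossian, A. Blumenthal and S. Punshon-Smith, A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations, *Invent. Math.* 227 (2022).

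[4] A. Blumenthal, J. Xue and L.-S. Young, Lyapunov exponents for random perturbations of some area-preserving maps including the standard map, *Ann. of Math.* 185 (2017).

[5] D. Chemnitz and M. Engel, Positive Lyapunov exponent in the Hopf normal form with additive noise, *Comm. Math. Phys.* 402 (2023).

[6] Z. Dong, W. Zhang and Z. Zheng, Random periodic solutions of nonautonomous stochastic feedback systems with multiplicative noise, arXiv preprint, March 2022.

[7] F. Flandoli, B. Gess and M. Scheutzow, Synchronization by noise for order-preserving random dynamical systems, *Ann. Probab.* 45 (2017).

[8] B. C. Goodwin, Oscillatory behavior in enzymatic control processes, *Adv. Enzyme Regul.* 3 (1965).

[9] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[10] J. Jiang and X. Lv, Small-gain theorems for nonlinear stochastic systems with inputs and outputs II: Multiplicative white noise case, arXiv:1612.00680.

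[11] Z. Lian, R. Liu, K. Lu and J. Zhang, Strange attractors in 2D stochastic Navier–Stokes equations. Part II: positivity of the top Lyapunov exponent, arXiv:2612.39534.

[12] J. Mallet-Paret and H. L. Smith, The Poincaré–Bendixson theorem for monotone cyclic feedback systems, *J. Dynam. Differential Equations* 2 (1990).

[13] M. Marcondes de Freitas and E. D. Sontag, A small-gain theorem for random dynamical systems with inputs and outputs, *SIAM J. Control Optim.* 53 (2015).

[14] P. Mörters and Y. Peres, *Brownian Motion*, Cambridge University Press, 2010.

[15] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[16] H. Zhao and Z.-H. Zheng, Random periodic solutions of random dynamical systems, *J. Differential Equations* 246 (2009).
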